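# Nonlinear Network Training Dynamics on Gaussian Power Law Data: Exact Gradient Flow Exponents and a Speed Limit from Random Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine late-time loss exponents for finite-width nonlinear networks whose dense first layer has a Gaussian initialization. Training is gradient flow on the population square loss. Inputs are Gaussian with eigenvalues $k^{-\alpha}$, $\alpha>1$, and the target depends on finitely many directions with source exponent $\beta$, capped at $1$. First, whatever follows the first layer, the loss exponent cannot exceed $\alpha\beta/(1+\alpha\beta)$, even if the network can represent the target exactly. Second, consider real-analytic networks of any width and depth whose derivatives grow polynomially. Almost every run that stays bounded and converges to zero loss has exponent exactly $\min\{\beta,1-1/\alpha\}$, however degenerate the minimum. Third, one trainable gain attains the speed limit in two settings: overparameterized ReLU committee machines whose loss on a committee teacher has become small, and bounded zero-loss runs of analytic networks without redundant first-layer units.

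## 1 Introduction

Most of what is known about the exponents of neural scaling laws comes from linear models. Bordelon & Pehlevan (2025) developed a mean field theory of randomly initialized deep linear networks. On hard power law tasks, it predicts that feature learning improves the infinite-width loss from $t^{-\beta}$ to $t^{-2\beta/(1+\beta)}$. They also observed that finite networks eventually fall behind their infinite-width limit, and they left the effect of nonlinearity open.

Nonlinear networks are hard to analyze at late times. Their minima are often degenerate, the data spectrum has no gap, and the random initial weights contribute error at every spectral scale.

***Which loss exponents can a finite nonlinear network achieve from random initialization, and what selects the exponent?***

We answer this for population gradient flow on Gaussian data, under the conditions below.

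- **A speed limit (Theorem 1).** No network that reads its input through a finite, Gaussian-initialized dense layer has a loss exponent above $\chi_\star=\alpha\beta/(1+\alpha\beta)$.
- **A universal exponent (Theorem 2).** Bounded zero-loss runs of analytic networks have exponent exactly $\chi=\min\{\beta,1-1/\alpha\}$. This covers deep tanh and GELU networks with any amount of overparameterization. When the loss function is itself analytic, it also covers runs that end at a sufficiently small positive loss.
- **Sharpness (Theorem 3).** With one trainable gain, the exponent is exactly $\chi_\star$ for ReLU committee machines that reach a small loss. The same holds for bounded zero-loss runs of analytic networks with no redundant first-layer units.

The main new tool is a logarithmic Euler inequality for Gaussian losses (Lemma 1), which takes the place of convexity.

### 1.1 Related Works

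**Linear Models of Scaling Laws.** Terms of order $t^{-\beta}$ and $t^{-(1-1/\alpha)}$ appear in random feature models (Bordelon et al., 2024; Paquette et al., 2024). Bordelon et al. (2025) derived the exponent $2\beta/(1+\beta)$ in a two-layer linear model with projected gradients. Watanabe et al. (2026) proved that $L$ linear hidden layers give $(L+1)\beta/(1+L\beta)$ on hard tasks when width is comparable to input dimension. Our networks are nonlinear, with finite width and infinite input dimension.

**Nonlinear Networks on Structured Data.** Worschech & Rosenow (2025) studied two-layer networks on power law spectra by statistical mechanics, and Braun et al. (2026) studied phase retrieval. These works treat specific models. We use the classical order parameters of Saad & Solla (1995), but never need a formula for the loss.

**Speed Limits.** Wojtowytsch & E (2020) obtained slow training rates by combining a bound on parameter growth with an approximation lower bound. Their paper also contains the self-consistency step that turns an approximation exponent $p$ into $p/(1+p)$. See also Seroussi et al. (2023). Theorem 1 uses this scheme with a different obstruction, the initialization, which affects even the simplest targets.

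**Gradient Inequalities.** The inequalities of Łojasiewicz (1963) and Bochnak & Łojasiewicz (1971) involve exponents or constants that depend on the singularity. Lemma 1 refines the second so that its leading constant is universal. Resolving the singularities of a network's error is an idea from singular learning theory (Watanabe, 2009). Our matrix logarithm estimate is in the spirit of Rochberg & Weiss (1983). For ReLU units we adapt the residual decomposition of Zhou et al. (2021).

## 2 Nonlinear Networks with Power Law Data

Let $x\sim\mathcal N(0,\Lambda)$, where $\Lambda=\mathrm{diag}(\lambda_1,\lambda_2,\dots)$ has nonincreasing entries $\lambda_k\asymp k^{-\alpha}$ and $\alpha>1$. For a matrix $X$ with columns $X_k$, we write $X_{\le K}$ and $X_{>K}$ for its head and tail, $\|X\|$ for its Frobenius norm, and $\|X\|_\Lambda^2=\sum_k\lambda_k\|X_k\|^2$.

The target is $y=\sigma_\star(z)$, where $z=W^\star x\sim\mathcal N(0,I_m)$ and $\sigma_\star$ is square integrable and nonconstant. We assume that for some $\beta\in(0,1]$,

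$$\|\xi^\top W^\star_{\le K}\|^2\asymp K^{\alpha(1-\beta)}\|\xi\|^2\qquad\text{for all }\xi\in\mathbb R^m\text{ and all large }K.\tag{1}$$

Every teacher with $\|W^\star\|<\infty$ has $\beta=1$. For $m=1$, the usual source condition $\lambda_k(W^\star_k)^2\asymp k^{-1-\alpha\beta'}$ with $\beta'\ne1$ gives (1) with $\beta=\min\{\beta',1\}$.

The network and its loss are

$$f(x)=F(Wx;\theta),\qquad \mathcal L=\mathbb E(f-y)^2.\tag{2}$$

The first layer $W$ has $N$ rows, and $W^\circ=W(0)$ has independent $\mathcal N(0,1)$ entries. The finite-dimensional vector $\theta$ holds all other parameters. Training follows

$$\dot W=-\kappa\nabla_W\mathcal L,\qquad\dot\theta=-\nabla_\theta\mathcal L.\tag{3}$$

In the conventions of Bordelon & Pehlevan (2025), $\kappa\asymp N$ in $\mu$P and $\kappa\asymp1$ in NTK parameterization. By Cauchy–Schwarz, (3) implies

$$\|W(t)-W(s)\|^2\le\kappa(t-s)\big(\mathcal L(s)-\mathcal L(t)\big)\qquad(s<t).\tag{4}$$

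Our results involve two exponents,

$$\chi=\min\Big\{\beta,\ 1-\frac1\alpha\Big\},\qquad\chi_\star=\frac{\alpha\beta}{1+\alpha\beta}.$$

They agree when $\beta=1-1/\alpha$. Otherwise $\chi<\chi_\star$.

### 2.1 A Speed Limit from the First Layer

**Theorem 1.** *Let $F$ be measurable, and consider any training path with finite loss that satisfies (4). There are $c,C>0$, depending only on the law of $(x,y)$, such that the following hold.*

*(a) Almost surely, $\limsup_{t\to\infty}(\kappa t)^{\chi_\star}\mathcal L(t)\ge c$.*

*(b) With probability at least $1-Ce^{-N/2}$, for all $t>0$,*

$$\frac1t\int_0^t\mathcal L(s)\,ds\ \ge\ c\min\Big\{N^{-\alpha\beta},\ \big[\kappa t\log(2+\kappa t+\mathcal L(0))\big]^{-\chi_\star}\Big\}.$$

*(c) Suppose instead that the predictor is centered, $f=F(Wx;\theta)-F(W^\circ x;\theta(0))$, where $F(\cdot;\theta(0))$ is locally Lipschitz with a gradient of polynomial growth. If $\beta<1$, then almost surely $\limsup_{t\to\infty}t^{\max\{\chi_\star,\beta\}}\mathcal L(t)>0$.*

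**The Cost of the Initialization.** To resolve $K\gg N$ modes, the first layer must either erase its random weights on those modes or outgrow them. Both require a squared displacement of order $K$. Along a power law, (4) supplies only about $\kappa t\mathcal L$. Setting $\mathcal L\approx K^{-\alpha\beta}$ gives $\mathcal L\approx(\kappa t)^{-\chi_\star}$.

**Width and Parameterization.** In $\mu$P the limit is $(Nt)^{-\chi_\star}$, so it depends on width even without approximation error. In NTK parameterization, the limit in (a) does not improve with width. If $0<\alpha(1-\beta)<2$, then $\max\{\chi_\star,\beta\}<2\beta/(1+\beta)$. On these tasks the accelerated infinite-width law must eventually fail at every finite width, with or without centering.

## 3 Bounded Runs and a Universal Exponent

Call the network *analytic* if $F(h;\theta)$ is real analytic and each of its partial derivatives, including $F$ itself, grows at most polynomially in $h$, locally uniformly in $\theta$. This includes every finite composition of affine maps, products, tanh, erf, GELU, SiLU, softplus, softmax, and normalization layers with a positive $\varepsilon$. With analytic networks we take $\sigma_\star$ smooth, with derivatives of polynomial growth.

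**Order Parameters.** Split the first layer into signal and noise:

$$M=W\Lambda W^{\star\top},\qquad V=W-MW^\star,\qquad Q=V\Lambda V^\top.$$

Then $\mathcal L=\Phi(M,Q^{1/2},\theta)$, where for $\Xi\in\mathbb R^{N\times N}$ and an independent $z'\sim\mathcal N(0,I_N)$,

$$\Phi(M,\Xi,\theta)=\mathbb E\big(F(Mz+\Xi z';\theta)-\sigma_\star(z)\big)^2 .$$

A run is *bounded* if $(M,Q,\theta)$ stays bounded. Equivalently, the preactivation variances and the later parameters stay bounded. The displacement $\|W-W^\circ\|$ may diverge. Define

$$\mathcal L_\infty=\lim_{t\to\infty}\mathcal L(t),\qquad \mathcal L_c=\frac{(\mathbb E\|\nabla\sigma_\star\|^2)^2}{\mathbb E(z\cdot\nabla\sigma_\star-\operatorname{tr}\nabla^2\sigma_\star)^2}>0.$$

For a linear target, $\mathcal L_c=\operatorname{Var}y$.

**Theorem 2.** *For an analytic network and almost every $W^\circ$, every bounded run satisfies the following.*

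*(a) If $\mathcal L_\infty<\mathcal L_c$, then $\mathcal L(t)-\mathcal L_\infty\ge ct^{-\chi}$ for large $t$.*

*(b) If $\mathcal L_\infty=0$, or if $\Phi$ is real analytic, then $\mathcal L(t)-\mathcal L_\infty\le Ct^{-\chi}$ for large $t$.*

*In particular, every bounded run that converges to zero loss has $\mathcal L(t)\asymp t^{-\chi}$. The constants $c,C>0$ may depend on the run.*

The function $\Phi$ is real analytic for polynomial networks of any depth, and for one layer of erf, GELU or sine units followed by a polynomial network. Indeed, these $F$ are entire and bounded by a polynomial times $e^{C|\operatorname{Im}h|^2}$, so the integral converges near each real parameter in complex space.

The exponent $\chi$ is that of linear regression from a random start. Within the scope of Theorem 2, feature learning can change it only by sending a parameter or a preactivation variance to infinity.

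**A Substitute for Convexity.** With derivatives of $F$ taken in $h$, set

$$A=2\mathbb E\big[\nabla F\nabla F^\top+(f-y)\nabla^2F\big],\qquad B=2\mathbb E\big[\nabla F\nabla\sigma_\star^\top\big],\qquad H=AM-B.$$

The matrix $A$ is symmetric. Stein's lemma gives $\nabla_M\Phi=H$, $\nabla_\Xi\Phi=A\Xi$, and

$$\Gamma:=\nabla_W\mathcal L=(AW-BW^\star)\Lambda=(AV+HW^\star)\Lambda,\qquad \Gamma W^{\star\top}=H,\qquad \Gamma V^\top=AQ.\tag{5}$$

Since $A$ can be indefinite, training could amplify noise in weak modes and then spend a long time removing it. The next inequality prevents this from changing the exponent.

**Lemma 1 (Logarithmic Euler inequality).** *Take an analytic network. Let $\mathcal L_0=0$, or let $\mathcal L_0$ be arbitrary if $\Phi$ is real analytic. Put $\ell=\Phi-\mathcal L_0$, $Q=\Xi\Xi^\top$ and $\mathcal D=\|\nabla_\theta\Phi\|+\|H\|+\|AQ\|$. On every compact set of $(M,\Xi,\theta)$, with $0\log0=0$,*

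$$\Big|\tfrac12\operatorname{tr}(AQ\log Q)-\ell\log|\ell|\Big|\le C\big(|\ell|+\mathcal D\big).\tag{6}$$

Near a minimum, (6) identifies a descent direction: shrink each noise component at a rate proportional to the logarithm of its inverse variance. Appendix D transfers these weights from the eigenvectors of $Q$ to those of $\Lambda$, where they define a Lyapunov function.

## 4 A Trainable Gain Attains the Speed Limit

Now add one scalar parameter:

$$f(x)=F(e^bWx;\theta),\qquad\dot b=-\partial_b\mathcal L,\qquad b(0)=0.\tag{7}$$

This is a network of the form (2), so Theorem 1 applies. In this section the order parameters and boundedness refer to the effective layer $Z=e^bW$ and to $\theta$.

**Theorem 3.** *For almost every $W^\circ$, the network (7) has $\mathcal L(t)\asymp t^{-\chi_\star}$ for large $t$, with run-dependent constants, in each of the following cases.*

*(a) The network is analytic, the run is bounded, $\mathcal L_\infty=0$, and $\mathbb E[\nabla F\nabla F^\top]$ is nonsingular at every limit point.*

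*(b) $F(h)=\sum_{i\le N}\mathrm{ReLU}(h_i)$ and $y=\sum_{j\le m}\mathrm{ReLU}(\mu_j\cdot z)$, with linearly independent $\mu_j$ and any $N\ge m$. At some time the loss falls below a threshold $\varepsilon_0>0$ that depends only on $N$ and the task.*

The nonsingularity in (a) is what we mean by having no redundant first-layer units. It is automatic if $N=m$ and $\mathbb E[\nabla\sigma_\star\nabla\sigma_\star^\top]$ is nonsingular, because $M^\top\nabla F=\nabla\sigma_\star$ at zero loss.

**Why a Gain Helps.** The symmetry $(W,b)\mapsto(e^sW,b-s)$ yields a balance law, as in Du et al. (2018). Informally, squared norm removed from the noise reappears in the signal, and the gain adjusts to compensate. This equalizes the cost of erasing noise and the cost of writing signal.

**When the Hypotheses Hold.** Suppose $\Phi$ has an isolated zero, and $\theta(0)$ is drawn independently with full support. Then bounded zero-loss runs of an analytic network have positive probability. So do the runs in Theorem 3(a), if the nonsingularity holds at that zero. The runs in Theorem 3(b) always have positive probability. Appendix F proves these statements.

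## Discussion

For the runs covered here, the late-time exponent does not depend on depth, width or activation. It depends on the data spectrum, the source exponent, and whether the first layer is free to change scale. Bounded runs have exponent $\chi$, while the runs of Theorem 3 reach $\chi_\star$, the largest exponent that any network of the form (2) can have under gradient flow.

**Limitations and Future Directions.** We use Gaussian inputs and population gradients. Weight decay, SGD noise and edge-of-stability steps can violate (4) and are not covered. Theorems 2 and 3 give the rates of successful runs. They do not show that success is likely, and they do not track how constants depend on width. Two cases remain open: Theorem 2(b) at positive loss when $\Phi$ is not analytic, and Theorem 3(a) with redundant units.

## A Gaussian Estimates

Throughout the appendices,

$$p=\alpha\beta,\qquad\Delta=W-W^\circ,\qquad R=\|\Delta\|,\qquad G^2=-\dot{\mathcal L}.$$

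For analytic networks, (3) is an ODE with a locally Lipschitz vector field on the Hilbert space of pairs $(\Delta,\theta)$. Its length on $[0,t]$ is at most $C\sqrt{t\mathcal L(0)}$, so it exists for all time.

Summing over dyadic blocks shows that, for $0\le s<\alpha$,

$$\|X_{\le K}\|^2\le\gamma K^s\ \text{ for all }K\ge1\quad\Longrightarrow\quad\|X_{>K}\|_\Lambda^2\le C\gamma K^{s-\alpha}.\tag{8}$$

**Lemma 2.** *There is an almost surely finite $K_0$, with $\mathbb P(K_0>16(N+m))\le Ce^{-N/2}$, such that every integer $K\ge K_0$ satisfies $\|W^\circ_{\le K}\|_{\rm op}\le2\sqrt K$ and*

$$\|(g^\top W^\circ-\xi^\top W^\star)_{\le K}\|\ge\max\Big\{\tfrac14\sqrt K\|g\|,\ \tfrac19\|\xi^\top W^\star_{\le K}\|\Big\}\quad\text{for all }g,\xi.\tag{9}$$

*Proof.* For $n\ge N$, the singular values of an $n\times N$ standard Gaussian matrix lie within $\sqrt N+r$ of $\sqrt n$, except with probability $2e^{-r^2/2}$ (Davidson & Szarek, 2001, Theorem II.13).

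Take $K\ge16(N+m)$ and $r=\sqrt K/4$. Apply this fact to $W^\circ_{\le K}$, and to its restriction to a fixed $(K-m)$-dimensional subspace orthogonal to the rows of $W^\star_{\le K}$. This gives the operator bound and the first bound in (9). If $d$ is the left side of (9), then $\|\xi^\top W^\star_{\le K}\|\le d+2\sqrt K\|g\|\le9d$.

The failure probabilities are at most $4e^{-K/32}$. A union bound and Borel–Cantelli finish the proof. ∎

By (9), no nonzero combination of the rows of $W^\circ$ is square summable. Hence $Wx$ has a density at all times.

**Lemma 3.** *There are a polynomial $\psi$ and a vector $\xi\ne0$, depending only on $\sigma_\star$, with the following property. For finitely supported $u$, the variable*

$$\delta_u=\psi(z)\,u^\top\Lambda^{-1}x-(W^\star u)\cdot\nabla\psi(z)$$

*satisfies $\|\delta_u\|_{L^2}\le C\|\Lambda^{-1/2}u\|$ and $\mathbb E[y\delta_u]=\xi^\top W^\star u$. If $Wu=0$, then $\mathbb E[F(Wx)\delta_u]=0$. If $F$ is locally Lipschitz with a gradient of polynomial growth, then $\mathbb E[F(Wx)\delta_u]=g^\top Wu$ for every such $u$, where $g=\mathbb E[\psi\nabla F]$.*

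*Proof.* The norm bound follows from Hölder's inequality and $\|W^\star u\|\le\|\Lambda^{-1/2}u\|$.

Since $\mathbb E[u^\top\Lambda^{-1}x\mid z]=(W^\star u)\cdot z$, the formula for $y$ holds with $\xi=\mathbb E[\sigma_\star(z)(z\psi-\nabla\psi)]$. The nonconstant function $\sigma_\star$ correlates with some Hermite polynomial $\mathrm{He}_n$ with $n_j\ge1$. Taking $\psi=\mathrm{He}_{n-e_j}$ makes $\xi_j\ne0$.

For the last two claims, write $x=x'+\zeta u$, where $\zeta=u^\top\Lambda^{-1}x/(u^\top\Lambda^{-1}u)$ is independent of $x'$. Condition on $x'$ and integrate by parts in $\zeta$. If $Wu=0$, then $F(Wx)$ does not depend on $\zeta$, so no regularity is needed. ∎

## B Proof of the Speed Limit

**A Static Barrier.** Let $K\ge\max\{K_0,64R^2\}$ be an integer for which (1) holds, and take $\xi$ from Lemma 3. Replacing $W^\circ$ by $W$ changes the left side of (9) by at most $\sqrt K\|g\|/8$, which is at most half its value.

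Let $u$ be the component of $\xi^\top W^\star_{\le K}$ orthogonal to the rows of $W_{\le K}$. It follows that $\|u\|\ge\frac1{18}\|\xi^\top W^\star_{\le K}\|$. By Lemma 3,

$$\|u\|^2=\mathbb E[(y-f)\delta_u]\le C\sqrt{\mathcal L}\,\lambda_K^{-1/2}\|u\|.$$

Thus $\mathcal L\ge cK^{-p}$. Choosing the smallest admissible $K$ gives

$$\mathcal L\ge c\,(K_0+R^2)^{-p}.\tag{10}$$

**Part (a).** Suppose $\mathcal L(t)\le\varepsilon(\kappa t)^{-\chi_\star}$ for $t\ge T$. Summing (4) over dyadic intervals gives

$$R(t)\le R(T)+C\sqrt\varepsilon\,(\kappa t)^{(1-\chi_\star)/2}.\tag{11}$$

Since $p(1-\chi_\star)=\chi_\star$, (10) gives $\mathcal L(t)\ge c\varepsilon^{-p}(\kappa t)^{-\chi_\star}$ for large $t$. Therefore $\varepsilon^{1+p}\ge c$.

**Part (b).** Let $\bar{\mathcal L}\ge\mathcal L(t)$ be the time average. Sum (4) over a partition of $[0,t]$, apply Cauchy–Schwarz, and refine the partition. This gives

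$$R(t)^2\le\kappa t\,\bar{\mathcal L}\,\log\frac{\mathcal L(0)}{\mathcal L(t)}.$$

Work on the event $K_0\le16(N+m)$. If $R^2\le K_0$, then (10) gives $\bar{\mathcal L}\ge cN^{-p}$.

Otherwise $\mathcal L(t)\ge cR^{-2p}\ge c(\kappa t\mathcal L(0))^{-p}$, so the logarithm is at most $C\log(2+\kappa t+\mathcal L(0))$. Insert the displayed bound into $\bar{\mathcal L}\ge cR^{-2p}$ and solve for $\bar{\mathcal L}$.

**Part (c).** Centering adds $g_0^\top W^\circ u=-g_0^\top\Delta u$ to $\mathbb E[(y-f)\delta_u]$, where $g_0$ is fixed by the initialization. Hence $\sqrt{\mathcal L}\ge c\lambda_K^{1/2}(\|u\|-\|g_0\|R)$.

Take $K$ to be a large multiple of $1+R^2+R^{2/(\alpha(1-\beta))}$. This yields (10) with a random constant and with $p$ replaced by $p'=\max\{p,\beta/(1-\beta)\}$. Now repeat part (a), noting that $p'/(1+p')=\max\{\chi_\star,\beta\}$. ∎

## C Proof of the Logarithmic Euler Inequality

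We use Hironaka's theorem in the form of Bierstone & Milman (1988, Corollary 4.9 and Lemma 4.7):

> Given finitely many nonzero real-analytic functions on $\mathbb R^n$, there is a proper surjective analytic map $\pi$ from an analytic manifold with the following property. Near every point, in suitable coordinates $u$ centered there, each pulled-back function is a monomial times a nonvanishing analytic function. These monomials are totally ordered by divisibility.

The ordering is obtained by including the nonzero pairwise differences among the functions.

By compactness it suffices to prove (6) near each point $\vartheta_0=(M,\Xi,\theta)$. If $\ell(\vartheta_0)\ne0$, this follows from continuity. If $\ell\equiv0$, then $A\Xi=0$ and both terms on the left vanish. We exclude these cases.

Below we choose $\pi$ and prove (6) on a small coordinate cube around each point of $\pi^{-1}(\vartheta_0)$. Since $\pi$ is proper and surjective, the images of finitely many such cubes cover a neighborhood of $\vartheta_0$.

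**Step 1: The Loss Is a Monomial.** We choose $\pi$ so that

$$\ell\circ\pi=u^\nu\varphi(u),\qquad\varphi\in C^1,\qquad\varphi(0)\ne0.\tag{12}$$

If $\Phi$ is analytic, apply the theorem to $\ell$ and all minors of $\Xi$.

Otherwise $\mathcal L_0=0$. Write $\zeta=(z,z')$ and $e_\zeta=F(Mz+\Xi z';\theta)-\sigma_\star(z)$. For each fixed $\zeta$, this is an analytic function of $(M,\Xi,\theta)$. The ring of analytic germs at $\vartheta_0$ is Noetherian, so finitely many nonzero $e_{\zeta_1},\dots,e_{\zeta_r}$ generate the ideal of all the $e_\zeta$. Apply the theorem to these functions and all minors of $\Xi$.

Let $u^\eta$ be the least of the monomials of the $e_{\zeta_j}\circ\pi$. It divides every germ $e_\zeta\circ\pi$. Thus the derivatives $\partial_j^l(e_\zeta\circ\pi)$ with $l<\eta_j$ vanish on $\{u_j=0\}$ near the origin. By analyticity they vanish on that whole slice of the cube.

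Taylor's formula now gives $e_\zeta\circ\pi=u^\eta c_\zeta(u)$, where $c_\zeta$ is a fixed weighted average of $\partial^\eta(e_\zeta\circ\pi)$. By polynomial growth, $\varphi(u)=\mathbb E\,c_\zeta(u)^2$ is $C^1$. The function $c_\zeta(0)$ is continuous in $\zeta$ and nonzero at some $\zeta_j$, so $\varphi(0)>0$. This proves (12) with $\nu=2\eta$.

**Step 2: The Noise Matrix Is Diagonal.** In the local ring at $u=0$, the ideal of $k\times k$ minors of $\Xi\circ\pi$ is principal for every $k$. So one entry $d_1$ divides all the others, and row and column operations give $\mathrm{diag}(d_1,\Xi')$.

The ideal of $(k+1)$-minors of this matrix is $d_1$ times the ideal of $k$-minors of $\Xi'$. The latter is therefore principal too. By induction,

$$\Xi\circ\pi=P\,\mathrm{diag}(d_1,\dots,d_N)\,P',$$

with $P,P'$ analytic and invertible. Each $d_j$ divides $\det\Xi\circ\pi$, so after absorbing units it is a monomial. Shrink the cube so that $\varphi,P,P'$, their inverses and their first derivatives are bounded.

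**Step 3: Differentiation.** Work off the coordinate hyperplanes, with the vector field

$$D=\sum_ju_j\log|u_j|\,\partial_{u_j}.$$

It has bounded coefficients, and $Dd=d\log|d|$ for every monomial $d$. Therefore

$$D\ell=\ell\log|\ell|+O(|\ell|),\qquad DM=O(1),\qquad D\theta=O(1),$$

$$D\Xi=P\,\mathrm{diag}(d_j\log|d_j|)\,P'+T\Xi+\Xi T',$$

with $T,T'$ bounded.

At a given point, choose orthonormal bases in which $\Xi=\mathrm{diag}(s_i)$ with $s_i>0$. Fix $i,l$ and put $\bar s=\max\{s_i,s_l\}$. The identities $P\,\mathrm{diag}(d)=\Xi P'^{-1}$ and $\mathrm{diag}(d)P'=P^{-1}\Xi$ give

$$|P_{ij}d_jP'_{jl}|\le C\min\{|d_j|,\ \bar s^2/|d_j|\}.$$

Write $\log|d_j|=\log\bar s+\log(|d_j|/\bar s)$, and use $\min\{r,1/r\}|\log r|\le1$. We obtain

$$(D\Xi)_{il}=\delta_{il}\,s_i\log s_i+O(\bar s).$$

Symmetry of $A$ gives $|A_{il}|\bar s^2\le\|AQ\|$. Hence

$$\langle A\Xi,D\Xi\rangle=\tfrac12\operatorname{tr}(AQ\log Q)+O(\|AQ\|).$$

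The chain rule gives $D\ell=\langle A\Xi,D\Xi\rangle+O(\|H\|+\|\nabla_\theta\Phi\|)$. Comparing the two expressions for $D\ell$ proves (6). Continuity extends it to the coordinate hyperplanes. ∎

## D Dynamics of Bounded Runs

### D.1 Upper Bound

Theorem 2(b) follows from the next statement with $\mathcal L_0=\mathcal L_\infty$.

**Proposition 4.** *Let $\mathcal K$ be a compact set on which (6) holds at level $\mathcal L_0$. There is $\delta>0$, independent of $W^\circ$, such that almost every run that eventually stays in $\mathcal K$ with $0\le\ell\le\delta$ has $\ell(t)=O(t^{-\chi})$.*

*Proof.* Let the hypotheses hold from time $t_0$ on. We may assume $\ell>0$. Note that $\alpha(1-\chi)=\max\{1,\alpha(1-\beta)\}$. By (1) and Lemma 2, there is a random $C_0\ge1$ with

$$\|W^\circ_{\le K}\|+\|W^\star_{\le K}\|\le\rho_K:=C_0K^{\alpha(1-\chi)/2}\qquad(K\ge1).$$

Fix a small $\varepsilon\in(0,1)$. Define $\tau$, $K$ and $Y$ as functions of time by

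$$\tau=\log(1/\ell),\qquad K^{-\alpha}\rho_K^2=\varepsilon^2\ell,\qquad Y^2=\tau\rho_K^2/\varepsilon.$$

Then $\dot\tau=G^2/\ell$, and $Y^2$ is a constant multiple of $\tau e^{\tau(1-\chi)/\chi}$. With $[s]=\min\{\tau,\max\{1,s\}\}$, put

$$w_k=\Big[\log\frac1{\lambda_kY^2}\Big],\qquad\mathcal E=\sum_kw_k\|\Delta_k\|^2.$$

We will show that $\mathcal E\le Y^2$ persists. Steps 1–3 concern a time at which it holds. Until Step 5, the constants $C$ are independent of $W^\circ$ and $\varepsilon$.

**Step 1: Heads and Tails.** For $k>K$ and small $\delta$, we have $\lambda_kY^2\le C\varepsilon\ell\tau\le\sqrt\ell$, so $w_k\ge\tau/2$. Hence $\|\Delta_{>K}\|_\Lambda^2\le CK^{-\alpha}Y^2/\tau=C\varepsilon\ell$. Also $R\le Y$, because $w_k\ge1$.

Recall that $V=\Delta+W^\circ-MW^\star$. By (8) and (5), each $X\in\{\Delta,V,W^\star\}$ satisfies

$$\|X_{\le K}\|\le CY,\qquad\|X_{>K}\|_\Lambda^2\le C\varepsilon\ell,\qquad\sum_{k>K}\|\Gamma_k\|\|X_k\|\le C\varepsilon\ell.\tag{13}$$

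Since $\|\Gamma\|\le CG$, the last two identities in (5) give $\mathcal D\le C(YG+\ell)$.

**Step 2: Weights on Rows.** Use a basis of $\mathbb R^N$ in which $Q=\mathrm{diag}(q_i)$, and set $\omega_i=[\log(1/q_i)]$. Rows of $V$ with $q_i=0$ vanish and can be omitted.

Replacing $\log(1/q_i)$ by $\omega_i$ in (6) costs at most $Cq_i\log(\ell/q_i)\le C\ell$ when $q_i<\ell$. It costs at most $C\|AQ\|$ when $q_i>1/e$, and nothing otherwise. By (5),

$$\sum_{i,k}\omega_i\Gamma_{ik}V_{ik}=\sum_i\omega_iA_{ii}q_i\ge2\ell\tau-C(\ell+YG).\tag{14}$$

**Step 3: Weights on Columns.** Put $r_{ik}=\lambda_kY^2/q_i$, so that $|\omega_i-w_k|\le|\log r_{ik}|$. We claim that

$$\sum_i\sum_{k\le K}|\Gamma_{ik}V_{ik}|\,|\log r_{ik}|\le C(YG+\mathcal D).\tag{15}$$

For terms with $r_{ik}\ge1$, use $\log r\le\sqrt r$, Cauchy–Schwarz, and $\sum_kr_{ik}V_{ik}^2=Y^2$. These terms contribute at most $CYG$.

For terms with $r_{ik}<1$, symmetry shows that row $i$ of $A$ has norm at most $\mathcal D/q_i$. Since $q_i\le C$, (5) gives

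$$|\Gamma_{ik}|\le C\mathcal D\,r_{ik}Y^{-2}\big(\|V_k\|+\|W^\star_k\|\big).$$

By $r|\log r|\le1$ and (13), these terms contribute at most $C\mathcal D$. This proves (15).

We now make three changes to the left side of (14).

1. On the head, replace $\omega_i$ by $w_k$, at the cost (15).
2. On the head, replace $V$ by $\Delta$, at cost $C\tau\rho_KG=C\sqrt{\varepsilon\tau}\,YG$.
3. On the tail, make both replacements, at cost $C\varepsilon\ell\tau$ by (13).

For small $\varepsilon$ and $\delta$, the result is

$$\sum_kw_k\,\Gamma_k\cdot\Delta_k\ \ge\ \ell\tau-C\big(1+\sqrt{\varepsilon\tau}\big)YG.\tag{16}$$

**Step 4: Persistence.** The function $\mathcal E$ is locally Lipschitz in time, and each $w_k/\tau$ is nonincreasing. Use (16) and the inequality $s-\ell\tau\le s^2/(4\ell\tau)$. At almost every time with $\mathcal E\le Y^2$,

$$\dot{\mathcal E}\le-2\kappa\sum_kw_k\Gamma_k\cdot\Delta_k+\frac{\dot\tau}{\tau}\mathcal E\le C\Big(\varepsilon+\frac1\tau\Big)Y^2\dot\tau\le\frac{1-\chi}{\chi}Y^2\dot\tau\le\frac{d}{dt}Y^2,$$

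again for small $\varepsilon$ and $\delta$.

At time $t_0$, we have $\mathcal E\le\tau R^2<\tau/\varepsilon\le Y^2$ once $\varepsilon$ is small enough. Hence $\mathcal E<Y^2$ for all $t\ge t_0$.

**Step 5: The Rate.** By Cauchy–Schwarz, the left side of (16) is at most $CG\sqrt{\tau\mathcal E}$. Thus $\ell\tau\le C\sqrt\tau\,YG$, and

$$-\dot\ell=G^2\ge c\,\ell^2\tau/Y^2=c'\ell^{1+1/\chi}.$$

Integration completes the proof. ∎

### D.2 Lower Bound

Let $\mathsf N\sigma_\star=z\cdot\nabla\sigma_\star-\operatorname{tr}\nabla^2\sigma_\star$. Integration by parts gives

$$\tfrac12\langle M,B\rangle=\mathbb E[f\,\mathsf N\sigma_\star]\ge\mathbb E\|\nabla\sigma_\star\|^2-\sqrt{\mathcal L}\,\|\mathsf N\sigma_\star\|_{L^2}.$$

Since $\mathcal L_\infty<\mathcal L_c$ and $M$ is bounded, $\|B\|\ge c$ at all large times. We show that $G\ge ct^{-(1+\chi)/2}$ at these times.

Fix $K_1$ for which (1) holds. Then $\|BW^\star_{\le K_1}\|\ge c$ and $\|W_{\le K_1}\|\le C$. If $\|A\|$ is below a small constant, (5) gives $G\ge c$. We may therefore assume $\|A\|\ge c$.

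Put $J=t^{1/\alpha}$. The matrices $A$ and $B$ are bounded along the run, so Grönwall's inequality gives

$$\|\Delta_k(t)\|\le C\lambda_kt\,\big(\|W^\circ_k\|+\|W_k^\star\|\big)\qquad(k>J).$$

Summing over dyadic blocks yields $\|\Delta_{>J}\|\le C\rho_J$.

Let $K=\lceil nJ\rceil$ for a large constant $n$. Applying (9) to each row and using (1),

$$\|(AW-BW^\star)_{J<k\le K}\|\ge\|(AW^\circ-BW^\star)_{\le K}\|-C\rho_J\ge c\rho_K-C\rho_J\ge\rho_J.$$

Hence $G\ge c\lambda_K\rho_J\ge c't^{-(1+\chi)/2}$. Finally,

$$\mathcal L(t)-\mathcal L_\infty=\int_t^\infty G^2\,ds\ge ct^{-\chi},$$

which is Theorem 2(a). ∎

## E Dynamics with a Trainable Gain

Here $a=e^b$, $\Gamma=\nabla_Z\mathcal L$ and $H=\Gamma W^{\star\top}$. Thus $\dot W=-\kappa a\Gamma$ and $\partial_b\mathcal L=\langle\Gamma,Z\rangle$. In both cases of Theorem 3, we first prove that

$$\mathcal L\le C\big(\|\nabla_\theta\mathcal L\|+|\partial_b\mathcal L|+\|H\|\big)\tag{17}$$

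from some time on.

### E.1 Analytic Networks

At zero loss, $A=2\mathbb E[\nabla F\nabla F^\top]$. By compactness, $A\succeq cI$ at all large times.

Suppose the bracket in (17) is at most $\varepsilon\mathcal L$. Since $\partial_b\mathcal L=\langle H,M\rangle+\operatorname{tr}(AQ)$, we get $\|Q\|+\mathcal D\le C\varepsilon\mathcal L$. Lemma 1 then gives

$$\mathcal L\log(1/\mathcal L)\le C\varepsilon\mathcal L\log\big(1/(\varepsilon\mathcal L)\big)+C\mathcal L.$$

For a small fixed $\varepsilon$, this is false at all small $\mathcal L>0$. This proves (17).

### E.2 ReLU Committee Machines

The gradient is locally Lipschitz wherever the rows of $Z$ are nonzero, and by (9) they never vanish. So the flow exists for all time.

Write $e=f-y$ and $f=\sum_i\mathrm{ReLU}(v_i\cdot\zeta)$, with $\zeta=(z,z')\sim\mathcal N(0,I_{m+N})$. Regard each $\mu_j$ as a vector in the same space.

Suppose (17) fails on every set $\{\mathcal L<\varepsilon_0\}$. Then there is a sequence of networks with $0<\mathcal L\to0$ and $|\partial_b\mathcal L|+\|H\|=o(\mathcal L)$. Pass to a subsequence on which all directions $v_i/\|v_i\|$ converge. Let $I_j$ index the units whose direction tends to that of $\mu_j$, and let $I_0$ index the rest.

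Let $S_{ij}$ be the wedge on which $v_i\cdot\zeta$ and $\mu_j\cdot\zeta$ have opposite signs, and put $d_j=\sum_{i\in I_j}v_i-\mu_j$. Then $e=e_0+e_1+e_2$, where

$$e_0=\sum_{i\in I_0}\mathrm{ReLU}(v_i\cdot\zeta),\qquad e_1=\sum_j\mathbf 1_{\mu_j\cdot\zeta>0}\,d_j\cdot\zeta,\qquad e_2=\sum_j\sum_{i\in I_j}|v_i\cdot\zeta|\,\mathbf 1_{S_{ij}}.$$

**The Three Parts Cannot Cancel.** We claim that

$$s:=\sum_{i\in I_0}\|v_i\|+\sum_j\|d_j\|+\|e_2\|_{L^2}=O(\sqrt{\mathcal L}).$$

Otherwise, on a subsequence, $e/s\to0$ in $L^2$. We may also assume that $v_i/s$ converges for $i\in I_0$, and that $d_j/s$ converges. The wedges shrink, so $e_2/s\to0$ in measure. The $L^2$ limit of $(e_0+e_1)/s$ is therefore zero, and hence $e_2/s\to0$ in $L^2$. So the limits of $v_i/s$ and $d_j/s$ are not all zero.

Consider the limiting expression for $(e_0+e_1)/s$, which represents the zero function.

- It has no jump across $\mu_j^\perp$, so $\lim d_j/s=c_j\mu_j$ for some scalar $c_j$.
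- It has no kink across any other hyperplane, so each nonzero $\lim v_i/s$ is a negative multiple of some $\mu_j$.
- It has no kink across $\mu_j^\perp$, so these vectors have total length $-c_j\|\mu_j\|$.

The function is then $\sum_jc_j\,\mu_j\cdot\zeta$. Linear independence forces every $c_j=0$, so all the limits vanish. This contradiction proves the claim.

**A Descent Direction.** Since $d_j\to0$, some $i(j)\in I_j$ has $\|v_{i(j)}\|\ge\|\mu_j\|/(2N)$. Let $\gamma_j$ be its angle with $\mu_j$. Integration over the wedge gives $c\gamma_j^3\le\|e_2\|_{L^2}^2\le C\mathcal L$.

Put $r_j=|\mu_j\cdot\zeta|\mathbf 1_{S_{i(j)j}}$. Because $e_0,e_2\ge0$,

$$\mathbb E[er_j]\ge-\mathbb E|e_1r_j|\ge-C\sqrt{\mathcal L}\,\gamma_j^2\ge-C\mathcal L^{7/6}.$$

Now $y=\sum_j\big(\mathbf 1_{v_{i(j)}\cdot\zeta>0}\,\mu_j\cdot z+r_j\big)$, and row $i$ of $H$ is $2\mathbb E[e\,\mathbf 1_{v_i\cdot\zeta>0}\,z]$. Thus

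$$\mathcal L=\mathbb E[ef]-\mathbb E[ey]\le\tfrac12|\partial_b\mathcal L|+C\|H\|+C\mathcal L^{7/6}=o(\mathcal L).$$

This is a contradiction, so (17) holds below some threshold.

### E.3 From the Inequality to the Exponent

In both cases $\|\nabla F\|_{L^4}$ is bounded along the run. Hölder's inequality gives

$$|\langle\Gamma,X\rangle|\le C\sqrt{\mathcal L}\,\|X\|_\Lambda.\tag{18}$$

Set $K=(C_1/\mathcal L)^{1/p}$ and $r_K=K^{\alpha(1-\beta)/2}$. Split $W^\star$ at $K$, and use (1), (8) and (18):

$$\|H\|\le Cr_K\|\Gamma\|+CC_1^{-1/2}\mathcal L.$$

Fix $C_1$ large enough to absorb the last term in (17). Since $a\|\Gamma\|\le CG$,

$$\mathcal L\le C(1+r_K/a)\,G.\tag{19}$$

**A Lower Bound on the Gain.** Lemma 3 provides a bounded vector $g$ with

$$\|(g^\top Z-\xi^\top W^\star)_{\le J}\|\le CJ^{\alpha/2}\sqrt{\mathcal L}.$$

Take $J=c_1\mathcal L^{-1/p}\le K$ with $c_1$ small. Below a deterministic loss threshold, (1) applies at $J$ and gives $\|Z_{\le K}\|\ge cr_K$. From here on, constants may depend on the run. Lemma 2 gives $r_K/a\le C(R+\sqrt K)$, so

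$$\mathcal L\le C\big(R+\sqrt K\big)G.\tag{20}$$

**An Upper Bound on the Displacement.** We have $\dot R\le CG$ and $G=p(\mathcal L/G)\dot K/K$. We claim that, almost everywhere,

$$\dot R\le C\dot K/\sqrt K.\tag{21}$$

If $a\ge r_K$, this follows from (19). If $R\le\sqrt K$, it follows from (20).

In the remaining case, split $W^\circ$ at $K$ and use (8) and (18):

$$R\dot R=\langle W-W^\circ,\dot W\rangle=-\kappa\,\partial_b\mathcal L+\kappa a\langle W^\circ,\Gamma\rangle\le C\sqrt K\,\big(G+a\sqrt{\mathcal L}\,K^{-\alpha/2}\big).$$

Since $a<r_K$, (19) gives $a\sqrt{\mathcal L}K^{-\alpha/2}\asymp a\mathcal L/r_K\le CG$. Since $R>\sqrt K$, (20) gives $G\le CR\dot K/K$. Together these prove (21).

**The Rate.** Integrating (21) gives $R\le C\sqrt K$. Then (20) yields $-\dot{\mathcal L}\ge c\mathcal L^{2+1/p}$, so $\mathcal L(t)\le Ct^{-\chi_\star}$.

By (11), this implies $R^2\le Ct^{1-\chi_\star}$. The barrier (10) then gives $\mathcal L(t)\ge ct^{-\chi_\star}$, which completes the proof of Theorem 3. ∎

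## F The Hypotheses Hold with Positive Probability

Let $(M,\Xi,\theta)$ be an isolated zero of $\Phi$ for an analytic network. Then $F(Mz+\Xi z';\theta)=\sigma_\star(z)$ identically, so rescaling $\Xi$ preserves zero loss. Hence $\Xi=0$.

Take a closed ball $\mathcal K$ around this point that contains no other zero. The loss has a positive minimum on its boundary, so a run that starts inside with a smaller loss never leaves.

The law of $W^\circ$ has full support for $\|\cdot\|_\Lambda$. With positive probability, the run therefore starts in $\mathcal K$ with loss below both this minimum and the $\delta$ of Proposition 4. That proposition, with $\mathcal L_0=0$, gives convergence to zero loss.

With a gain, shrink $\mathcal K$ so that $A\succeq cI$ on it. Sections E.1 and E.3 then use only boundedness and a small loss, so the same argument applies.

For Theorem 3(b), the target is representable whenever $N\ge m$. Full support gives $\mathbb P(\mathcal L(0)<\varepsilon_0)>0$. ∎
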